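# Fast Explanations for Monotonic Classifiers Require Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formal explanation of a black-box monotonic classifier with $N$ features can be computed with $O(N)$ calls to the classifier. This paper asks whether fewer calls suffice when the prediction has few explanations. For deterministic algorithms they do not: finding any one explanation, abductive or contrastive, takes $\lceil N/2\rceil$ calls even when there are at most $N^3$ explanations. For randomized algorithms the same problem takes $\Theta(\log^2N)$ calls. Similar gaps hold for enumeration and for finding short explanations. The deterministic lower bounds come from a construction that fits a monotonic decision tree of polynomial size to any list of answers of the majority classifier.

## 1 Introduction

Monotonicity makes it possible to explain a prediction rigorously without inspecting the model. Marques-Silva, Gerspacher, Cooper, Ignatiev and Narodytska (2021) compute one abductive explanation (AXp) or one contrastive explanation (CXp) with $2N$ classifier calls. They also enumerate both kinds together, using one SAT call and at most $2N+2$ classifier calls per explanation.

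Their experiments suggest where an improvement might lie. Over 99.5% of the running time is spent in the classifier, and the total number $m$ of explanations is small. By an inequality of Fredman and Khachiyan (1996), some explanation has at most $\log m$ features. One might therefore expect to need far fewer than $N$ calls when $m$ is small.

This paper shows that such a saving is possible only with randomization. First, it proves lower bounds for deterministic algorithms that hold even if the classifier is promised to be a monotonic decision tree with few leaves. Second, it shows that randomizing the SAT solver's answer reduces the expected cost of each explanation to $O(\log m\cdot\log(2N/\log m))$ calls. Third, it shows that this delay is optimal. The table lists the resulting worst-case numbers of calls, where $c$ is any constant and explanations may be of either kind.

| Task | Promise | Deterministic | Randomized (expected) |
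|---|---|---|---|
| One explanation | $m\le N^3$ | $\Theta(N)$ | $\Theta(\log^2N)$ |
| First $t\le N^c$ explanations | $t\le m\le t^2N^3$ | $\Theta(tN)$ | $O(t\log^2N)$ |
| One explanation of size below $N/2$ | $m\le2^{N/4}$ | $2^{\Theta(N)}$ | $O(N)$ |

Section 2 fixes the notation. Section 3 contains the construction, the bounds and a comparison with earlier work. Section 4 discusses what remains open.

## 2 Preliminaries

**Monotonic classification.** The features are $\mathcal F=\{1,\dots,N\}$, with $N\ge4$. Each has a bounded ordered domain, and the classes are totally ordered. A classifier $\kappa$ is *monotonic* if $\mathbf a\le\mathbf b$ implies $\kappa(\mathbf a)\preccurlyeq\kappa(\mathbf b)$. We assume that $\kappa$ is not constant. Logarithms are to base 2, and $h=\lceil N/2\rceil$, so $2\le h\le N-2$.

**Abductive and contrastive explanations.** Fix a point $\mathbf v$. For $S\subseteq\mathcal F$, let $f(S)=1$ if all points that agree with $\mathbf v$ on $S$ have class $\kappa(\mathbf v)$, and let $f(S)=0$ otherwise. Then $f$ is monotone, $f(\emptyset)=0$ and $f(\mathcal F)=1$.

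An *AXp* is a minimal $X$ with $f(X)=1$. A *CXp* is a minimal $Y$ with $f(\mathcal F\setminus Y)=0$. Every AXp meets every CXp. Let $m$ be the number of AXp's plus the number of CXp's. The AXp's and the complements of the CXp's are distinct sets, so $2\le m\le2^N$.

For a uniformly random $S$, a union bound gives

$$\Pr[S\text{ contains an AXp, or misses a CXp, of size at least }k]\le m2^{-k}.\tag{1}$$

Every $S$ contains an AXp or misses a CXp. Hence some explanation has size at most $\log m$.

**Example 1 (running example).** A loan is granted if the applicant passes two consecutive yearly audits out of four. Thus $\kappa=x_1x_2\vee x_2x_3\vee x_3x_4$. At $\mathbf v=(1,1,1,1)$ the AXp's are $\{1,2\},\{2,3\},\{3,4\}$, and the CXp's are $\{1,3\},\{2,3\},\{2,4\}$. So $m=6$.

**Decision trees.** Let $\mathcal T(L)$ be the class of non-constant monotonic classifiers $\{0,1\}^N\to\{0,1\}$ that have a decision tree with at most $L$ leaves. They are always explained at $\mathbf v=(1,\dots,1)$. Identifying points with sets, we then have $f=\kappa$.

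An AXp $X$ reaches a leaf labelled 1, and by minimality it equals the set of features answered 1 on the path. Dually, each CXp is determined by a leaf labelled 0. Hence $m\le L$ on $\mathcal T(L)$.

**Explainers.** An *explainer* is given the domains, $\mathbf v$ and $\kappa(\mathbf v)$. It calls $\kappa$ on points of its choice and reports sets, each labelled AXp or CXp. Only calls are counted, and never making a required report has infinite cost. An explainer is *sound* on a class if it never makes a wrong report on a member of that class, whatever its random bits are.

A *test* is an evaluation of $f(S)$. It takes two calls, with the features outside $S$ set first to their lowest values and then to their highest. With two classes, one of the answers is known in advance, so one call suffices.

**Shrinking and growing.** Let $f(S)=1$ and $C\subseteq S$. The procedure $\mathsf{shrink}(S,C)$ scans the candidates in $C$ and deletes each one whose deletion keeps $f=1$. Dually, if $f(S)=0$ and $C\cap S=\emptyset$, then $\mathsf{grow}(S,C)$ adds each candidate whose addition keeps $f=0$. A candidate that is not deleted, or not added, is *blocked*.

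Put $\varphi(s)=2s\log(e(N+1)/s)$. This function is concave and increasing on $(0,N+1]$. The following bound is standard.

**Proposition 1.** *If $K$ candidates are blocked, then testing $S$ and running the appropriate procedure can be done with at most $\varphi(K+1)$ tests.*

*Proof.* Let $g$ be the position of the next blocked candidate among those remaining, or one more than their number if there is none. One test decides whether $g>s$, by moving the first $s$ candidates together. Trying $s=1,3,7,\dots$ and then bisecting finds $g$ with at most $1+2\log g$ tests.

There are $K+1$ such searches, and their values of $g$ sum to at most $N+1$. By concavity of the logarithm, the total is at most $1+(K+1)\bigl(1+2\log\frac{N+1}{K+1}\bigr)\le\varphi(K+1)$. ∎

## 3 The Cost of Explaining Monotonic Classifiers

Let $\mathrm{maj}(S)=1$ exactly when $|S|\ge h$. This classifier is expensive to explain, but it has exponentially many explanations. We first show that any short list of its answers could also have come from a classifier with few explanations. We then apply this to finding one explanation and to enumeration.

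### 3.1 Fitting a Monotonic Decision Tree

Small monotonic data sets can force exponentially many explanations. Arrange $k^2$ features in a grid. Require $f=1$ on each row and $f=0$ on the complement of each column. Every AXp must then meet all columns, and every CXp must meet all rows. By (1), these $2k$ labels force $m\ge2^k$.

This cannot happen when the labels respect cardinality.

**Proposition 2.** *Let $\mathcal A$ and $\mathcal B$ be disjoint nonempty families of subsets of $\mathcal F$, with $|A|\ge|B|$ for all $A\in\mathcal A$ and $B\in\mathcal B$. Then some $\kappa\in\mathcal T(N|\mathcal A||\mathcal B|+1)$ equals 1 on $\mathcal A$ and 0 on $\mathcal B$.*

*Proof.* Fix an ordering of the features, and let $\mathcal F_k$ consist of the first $k$. Given an input $S$, say that

- $A\in\mathcal A$ is *alive* at step $k$ if $A\cap\mathcal F_k\subseteq S$;
- $B\in\mathcal B$ is *alive* at step $k$ if $S\cap\mathcal F_k\subseteq B$.

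Let $\alpha(S)$ be the last step in $\{0,\dots,N\}$ at which a member of $\mathcal A$ is alive. Define $\beta(S)$ likewise for $\mathcal B$. Set
$$\kappa(S)=1\iff\alpha(S)>\beta(S).$$

*Monotonicity and fit.* Enlarging $S$ cannot decrease $\alpha$ or increase $\beta$, so $\kappa$ is monotonic. We never have $\alpha(S)=\beta(S)=N$. That would give $A\subseteq S\subseteq B$ with $A\ne B$, contradicting $|A|\ge|B|$. If $S\in\mathcal A$, then $\alpha(S)=N$ and so $\kappa(S)=1$. If $S\in\mathcal B$, then $\beta(S)=N$ and so $\kappa(S)=0$.

*The tree.* Read the features in order for as long as both families have a live member. This stops by step $N$. A feature in $S$ kills only members of $\mathcal B$, and a feature outside $S$ kills only members of $\mathcal A$. So exactly one family survives when the reading stops, and it determines $\kappa(S)$.

*Its size.* An internal node at depth $k<N$ corresponds to a set $Z\subseteq\mathcal F_k$ such that $A\cap\mathcal F_k\subseteq Z\subseteq B$ for some pair $(A,B)\in\mathcal A\times\mathcal B$. For a fixed pair, the number of such sets is $\prod_{i\in\mathcal F_k}z_i$, where
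$$z_i=\begin{cases}0&\text{if }i\in A\setminus B,\\2&\text{if }i\in B\setminus A,\\1&\text{otherwise.}\end{cases}$$
The mean of the $z_i$ is $\bar z=1+(|B|-|A|)/N\le1$.

Now choose the ordering uniformly at random, so that $\mathcal F_k$ is a uniform $k$-set. Maclaurin's inequality (Hardy et al., 1952) states that nonnegative reals satisfy
$$\binom Nk^{-1}\sum_{|I|=k}\ \prod_{i\in I}z_i\le\bar z^{\,k}.$$
Each pair therefore contributes at most one node per depth in expectation. Some ordering gives at most $N|\mathcal A||\mathcal B|$ internal nodes, and the tree has one more leaf than it has internal nodes. ∎

**Example 2.** Take $\mathcal A=\{\{1,2\},\{3,4\}\}$, $\mathcal B=\{\{1,3\},\{2,4\}\}$ and the natural ordering. On input $\{2,3\}$, the first three features kill $\{1,2\}$, $\{1,3\}$ and $\{2,4\}$ in turn. The family $\mathcal A$ survives, so the class is 1. The whole tree has nine leaves and computes the classifier of Example 1.

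Write
$$L(q)=N(q+3)^2/4+1.$$
Proposition 2 yields a member of $\mathcal T(L(q))$ whenever $|\mathcal A|+|\mathcal B|\le q+3$. Applying it to $q$ given sets together with $\emptyset$ and $\mathcal F$ gives the following.

**Corollary 1.** *For any $q$ subsets of $\mathcal F$, some member of $\mathcal T(L(q))$ agrees with $\mathrm{maj}$ on all of them.*

### 3.2 Finding One Explanation

When the kind of explanation is prescribed, an elementary argument shows that the count of $2N$ calls of Marques-Silva et al. is exactly optimal.

**Proposition 3.** *With three classes, a deterministic algorithm needs $2N$ calls in the worst case to find an AXp, even if $m\le N+1$. The same holds for a CXp.*

The appendix gives the proof. Its instances have singleton explanations of the other kind, which are easy to find. So it says little about an enumerator, which may report whichever kind is cheaper. From now on either kind is accepted.

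This freedom helps a randomized explainer. Test a uniformly random $S$. If $f(S)=1$, report $\mathsf{shrink}(S,S)$. Otherwise report the complement of $\mathsf{grow}(S,\mathcal F\setminus S)$. By (1), with probability at least $1/2$ the result has fewer than $\log m+1$ features. By Proposition 1 it then costs $O(\log m\log N)$ calls.

For deterministic explainers, the key fact is that a promise of few explanations does not let them skip any check of minimality.

**Proposition 4.** *Let an explainer be sound on $\mathcal T(L(q))$. Run it, with any random bits, answering its calls according to $\mathrm{maj}$. Consider a report made after at most $q$ calls.*

1. *If it is an AXp $X$, then $|X|=h$ and every $X\setminus\{i\}$ with $i\in X$ has been queried.*
2. *If it is a CXp $Y$ and $Z=\mathcal F\setminus Y$, then $|Z|=h-1$ and every $Z\cup\{i\}$ with $i\in Y$ has been queried.*

*In both cases the reported set has at least $h$ features, and at least $h$ calls precede it.*

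*Proof.* Take the sets queried before the report, together with $\emptyset$ and $\mathcal F$. Put those of size at least $h$ in $\mathcal A$ and the others in $\mathcal B$. If the claim fails, add one set as follows.

| Report | Case | Addition |
|---|---|---|
| AXp | $\lvert X\rvert<h$ | $X$ to $\mathcal B$ |
| AXp | $\lvert X\rvert>h$ | $X\setminus\{i\}$ to $\mathcal A$, for any $i\in X$ |
| AXp | $\lvert X\rvert=h$, some $X\setminus\{i\}$ unqueried | that set to $\mathcal A$ |
| CXp | $\lvert Z\rvert\ge h$ | $Z$ to $\mathcal A$ |
| CXp | $\lvert Z\rvert<h-1$ | $Z\cup\{i\}$ to $\mathcal B$, for any $i\in Y$ |
| CXp | $\lvert Z\rvert=h-1$, some $Z\cup\{i\}$ unqueried | that set to $\mathcal B$ |

In four cases the addition agrees with $\mathrm{maj}$. In the other two, a set of size $h-1$ joins $\mathcal A$ or a set of size $h$ joins $\mathcal B$. That set is unqueried and differs from $\emptyset$ and $\mathcal F$. So in every case the families remain disjoint and satisfy the size condition of Proposition 2.

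There are at most $q+3$ sets, so some member of $\mathcal T(L(q))$ fits them. On this classifier the explainer receives the same answers and makes the same report. The added set shows that the report is wrong, contradicting soundness.

The last assertion holds because $|Y|=N-h+1\ge h$. ∎

**Theorem 1.** *A deterministic explainer that is sound on $\mathcal T(N^3)$ needs at least $\lceil N/2\rceil$ calls to report an explanation of some member of $\mathcal T(N^3)$.*

*More generally, let an explainer use at most $r$ random bits and be sound on $\mathcal T(4^rN^3)$. Then on some member of that class it needs at least $\lceil N/2\rceil$ calls for every value of those bits.*

*Proof.* Let $q=h-1$. Since $2^rq+3\le2^rN$, we have $L(q)\le L(2^rq)\le4^rN^3$. By Proposition 4, none of the $2^r$ runs against $\mathrm{maj}$ reports anything within $q$ calls. By Corollary 1, a single member of $\mathcal T(L(2^rq))$ gives the same answers to the first $q$ calls of every run. ∎

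For two classes this is within one call of the truth. Testing a set of size $\lfloor N/2\rfloor$, and then shrinking or growing it one feature at a time, takes at most $\lceil N/2\rceil+1$ calls.

If the explanation must be short, the deterministic cost can be exponential.

**Theorem 2.** *A deterministic explainer that is sound on $\mathcal T(M)$, where $M\ge2$, needs more than $2\sqrt{(M-1)/N}-3$ calls on some member of $\mathcal T(M)$ to report an explanation with fewer than $N/2$ features.*

*Proof.* Let $q=\lfloor2\sqrt{(M-1)/N}\rfloor-3$. The claim is trivial if $q<0$. Otherwise $L(q)\le M$. By Proposition 4, the run against $\mathrm{maj}$ reports no such explanation within $q$ calls. By Corollary 1, some member of $\mathcal T(M)$ produces the same run up to that point. ∎

For $M=2^{N/4}$ this bound is $2^{\Omega(N)}$, and complete enumeration gives a $2^{O(N)}$ upper bound. In contrast, by (1), one random set and $O(N)$ calls succeed with probability at least $1-2^{-N/4}$.

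**Number of random bits.** Suppose a bound $m\le M$ is known. Naor and Naor (1993) use $O(\log(N/\varepsilon))$ bits to generate a set $S$ with $|\mathbb E(-1)^{|S\cap I|}|\le\varepsilon$ for every nonempty $I$. Expanding in these parities shows that each of the events $E\subseteq S$ and $E\cap S=\emptyset$ has probability at most $2^{-|E|}+\varepsilon$.

With $\varepsilon=1/(4M)$, such a set yields an explanation of size below $\log M+2$ with probability at least $1/2$. Combine this with Proposition 1 and Theorem 1. For $N^4\le M\le2^{o(N)}$, it follows that $\Theta(\log M)$ random bits are necessary and sufficient for a sound explainer to finish in $o(N)$ calls with probability $1/2$.

### 3.3 Enumerating Explanations

The deterministic cost of the first explanation is not recovered on the next polynomially many.

**Theorem 3.** *Let $d\ge0$ and $1\le t\le\binom{h+d}{d}$ be integers, and let a deterministic explainer be sound on $\mathcal T(t^2N^3)$. On some member of that class with at least $t$ explanations, it needs at least $th/(d+1)$ calls to report $t$ distinct explanations.*

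*Proof.* The *shadow* of a family of $k$-sets consists of the $(k-1)$-subsets of its members. We use Lovász's form of the Kruskal–Katona theorem (Lovász, 1979, Problem 13.31). It states that a family of $\binom xk$ sets of size $k$, with $x\ge k$ real, has a shadow of size at least $\binom x{k-1}=\binom xk\frac{k}{x-k+1}$.

Suppose $k\ge h$ and a nonempty family of $k$-sets has $t'\le t$ members. Then $t'\le\binom{k+d}{k}$, so $x\le k+d$. Its shadow therefore has at least $t'h/(d+1)$ members.

Let $q=\lceil th/(d+1)\rceil-1$. Suppose the run against $\mathrm{maj}$ reports $t_1$ AXp's and $t_2$ CXp's within $q$ calls, where $t_1+t_2=t$. By Proposition 4 it has queried the shadow of the AXp's, which contains at least $t_1h/(d+1)$ sets of size $h-1$. It has also queried the complements of the sets in the shadow of the CXp's. These are at least $t_2h/(d+1)$ sets of size $h$. So $q\ge th/(d+1)$, a contradiction.

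Now choose any $t$ sets of size $h$, which is possible because $t\le\binom Nh$ in the case of interest.[^1] Apply Corollary 1 to the first $q$ queries, the chosen sets and their shadow. These are $q'\le2th+t-1$ sets, so $q'+3\le t(2N-1)$ and $L(q')\le t^2N^3$. The resulting classifier reproduces the run, and the $t$ chosen sets are among its AXp's. ∎

[^1]: Theorem 3 is asserted for $t\le\binom Nh$. This holds automatically when $d\le N-h$, and so in every application below.

For a fixed integer $c$, $t\le N^c$ and large $N$, we may take $d=c+1$. The bound is then $tN/(2c+4)$. So the rate of $2N+2$ calls per explanation of Marques-Silva et al. is optimal for deterministic algorithms in this range, up to a constant factor.

We now randomize their enumerator. Call a set *open* if it contains no reported AXp and meets every reported CXp. They encode the open sets as the models of a formula $\mathcal H$ with one clause per report. Open sets may be very rare, so sampling uniformly from all subsets no longer works. Instead we take any open set and toss a coin for each feature that can be flipped.

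**Algorithm 1: Randomized enumeration**

```
1  H ← empty formula
2  while a SAT call on H returns an open set S:
3      R ← ∅
4      while some i ∉ R is such that S △ {i} is open:
5          add the least such i to R
6          toss a fair coin to decide whether i is in S
7      if f(S) = 1: report the AXp  shrink(S, R ∩ S)
8      else:        report the CXp  F \ grow(S, R \ S)
9      add the clause of the reported explanation to H
```

**Proposition 5.** *Algorithm 1 reports every explanation exactly once, and nothing else.*

*Proof.* The set $S$ stays open throughout lines 4–6. At line 7, flipping any feature outside $R$ gives a set that is not open.

Suppose $f(S)=1$ and $i\in S\setminus R$. The set $S\setminus\{i\}$ contains no reported AXp, so it must miss a reported CXp. Hence $f(S\setminus\{i\})=0$, and $i$ cannot be deleted from any subset of $S$ while keeping $f=1$. Scanning only $R\cap S$ therefore yields an AXp. It is new because $S$ is open.

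Dually, suppose $f(S)=0$ and $i\notin S\cup R$. Then $S\cup\{i\}$ contains a reported AXp, so $i$ can never be added. Line 8 therefore yields a CXp, which is new because it misses $S$.

Finally, every unreported AXp is open, and so is the complement of every unreported CXp. So the loop ends only when all have been reported. ∎

**Complexity.** Condition on everything up to line 3 of an iteration. Let $E$ be the explanation reported in that iteration. The number of blocked candidates is $K=|E\cap R|$.

A feature never changes after its coin is tossed. For a fixed AXp $X$ to be reported with $|X\cap R|\ge k$, the first $k$ coins tossed for features of $X$ must all come up "in". Each coin is fair given the past, so this has probability at most $2^{-k}$. The same holds for a fixed CXp, with "out". Writing $\ell=\log m$, we obtain
$$\Pr[K\ge k]\le m2^{-k},\qquad\mathbb EK\le\ell+2.$$

Let $s=\min(N+1,\ell+3)$, so that $\ell\le s\le4\ell$. By Proposition 1 and Jensen's inequality, the expected number of tests is at most $\varphi(s)\le8\ell\log(2eN/\ell)$. Lines 4–6 only evaluate $\mathcal H$, which they do $O(N^2)$ times. This proves the following.

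**Theorem 4.** *For any monotonic classifier, Algorithm 1 lists all explanations with $m+1$ SAT calls, without knowing $m$. Given any history, the next explanation costs at most $16\ell\log(2eN/\ell)$ classifier calls in expectation, where $\ell=\log m$. The remaining work per explanation is polynomial in $N$ and the size of $\mathcal H$.*

**Example 3.** In Example 1, suppose the CXp's $\{1,3\}$ and $\{2,4\}$ have been reported and the solver returns $\{1,2\}$. Coins are tossed for feature 3, say "out", and for feature 4, say "in". Feature 2 can now be flipped, and suppose its coin says "in". Then $S=\{1,2,4\}$ and $R=\{2,3,4\}$. Shrinking returns the AXp $\{1,2\}$ without examining feature 1.

The delay in Theorem 4 is optimal for all parameters, already for the first explanation. The appendix proves this by a counting argument.

**Theorem 5.** *Let $2\le M\le2^N$ and $\ell=\log M$. A randomized explainer that is sound on $\mathcal T(M)$ needs at least $(\ell/12)\log(2N/\ell)$ calls in expectation to report an explanation of some member of $\mathcal T(M)$.*

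### 3.4 Related Work

The closest work on one explanation uses a different parameter, the certificate complexity $C$. This is the size of a smallest AXp, maximized over all points. For monotone Boolean functions, Blanc et al. (2022) gave a randomized algorithm with $O(C^8\log N)$ queries and an $\Omega(C\log N)$ lower bound. Gupta and Manoj (2023) matched that lower bound deterministically. So randomization gives no asymptotic gain for that parameter, whereas Theorems 1 and 4 give an exponential gain for the number of explanations. Gupta and Manoj also show that finding an exactly smallest AXp is hard even with randomization. Theorem 2 concerns a much weaker goal, which randomization makes easy. Gaps between deterministic and randomized query complexity for other search problems were established by Lovász et al. (1995).

Listing all explanations amounts to identifying a monotone function by membership queries (Gainanov, 1984; Bioch and Ibaraki, 1995). Gainanov's algorithm uses at most $N+1$ tests per explanation, and Kurz (2014) proved an amortized lower bound of $(1-o(1))\log N$. The exponential lower bounds of Angluin (1988) and Abasi et al. (2014) restrict only the AXp's and rely on a large number of CXp's. We know of no earlier linear lower bound for finding an explanation of either kind when both kinds are polynomially few.

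Monotonic trees that fit given data were constructed by Makino et al. (1999) and by Potharst and Bioch (2000). The tree of Proposition 2 is in the same spirit. Its contribution is the polynomial size bound.

The randomized method for the first explanation follows directly from the argument of Fredman and Khachiyan (1996). Algorithm 1 keeps the outer loop of Marques-Silva et al. (2021), which derives from MARCO (Liffiton et al., 2016). Proposition 1 is the doubling search of Bentley and Yao (1976), applied to minimal sets by Marques-Silva et al. (2013). Skipping elements that earlier reports show to be necessary is an established technique (Bendík et al., 2018). The separation of forced features from tossed ones recalls Paturi et al. (1997).

## 4 Conclusions & Discussion

A deterministic explainer needs linearly many calls per explanation even when explanations are polynomially few. Adding coin tosses after each SAT call reduces this to $O(\log^2N)$, and no explainer has asymptotically smaller worst-case delay.

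These are worst-case results. The hard classifier depends on the explainer, and we have not measured the gain on trained models. Also, Theorem 3 concerns an initial part of the enumeration and does not bound the average cost over a complete one.

Two questions remain. The first is whether $N^3$ in Theorem 1 can be lowered to $N^{1+o(1)}$. The second concerns reproducibility, since different runs of Algorithm 1 report different explanations first. We do not know whether polylogarithmically many calls suffice for a randomized explainer that must return the same explanation on most runs.

## A Appendix

**Proof of Proposition 3.** Let the domains and the classes be $\{0,1,2\}$, and let $\mathbf v=(1,\dots,1)$. Take monotone set functions $g_0,g_2$ with values in $\{0,1\}$ and $g_0(\mathcal F)=g_2(\mathcal F)=1$. Writing $S_{\mathbf x}=\{i:x_i=1\}$, define
$$\kappa(\mathbf x)=\begin{cases}0&\text{if }\mathbf x\le\mathbf v\text{ and }g_0(S_{\mathbf x})=0,\\2&\text{if }\mathbf x\ge\mathbf v\text{ and }g_2(S_{\mathbf x})=0,\\1&\text{otherwise.}\end{cases}$$
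Class 0 is closed downwards and class 2 is closed upwards, so $\kappa$ is monotonic. We have $f=g_0\wedge g_2$, and each call reveals at most one value of one of the two functions.

*AXp's.* Let both functions vanish on sets of size at most $N-2$. For each $i$, answer 1 for whichever of $g_0(\mathcal F\setminus\{i\})$ and $g_2(\mathcal F\setminus\{i\})$ is asked first, and 0 for the other. After fewer than $2N$ calls, some $j$ has an unasked value.

If all unasked values are 0, the only AXp is $\mathcal F$. If instead the unasked values for $j$ are 1, the only AXp is $\mathcal F\setminus\{j\}$. No output is correct in both cases.

*CXp's.* Let both functions be 0 on $\emptyset$ and 1 on sets of size at least 2. Answer 1 on singletons. After fewer than $2N$ calls, some value $g_b(\{j\})$ is unasked. If all singleton values are 1, the only CXp is $\mathcal F$. If this one value is 0, the only CXp is $\mathcal F\setminus\{j\}$.

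In all four cases $f$ is a conjunction or a disjunction of features, so $m\le N+1$. ∎

**Proof of Theorem 5.** Let $s=2k-1$ be the largest odd integer not exceeding $\min(\ell,N/2)$. Choose a uniformly random $s$-set $J\subseteq\mathcal F$, and let $\kappa(S)=1$ exactly when $|S\cap J|\ge k$. This classifier has a tree with $2^s\le M$ leaves. Its explanations of both kinds are the $k$-subsets of $J$.

Fix the explainer's random bits. The possible strings of answers received before its first report form a prefix-free set. Each string determines a $k$-set that must lie in $J$, so it occurs with probability at most $(s/N)^k$. The entropy of the string, and hence its expected length, is therefore at least $k\log(N/s)$. Averaging over the random bits gives one $J$ with at least this expected cost.

Finally, $3k\ge s+2>\ell/2$ and $N/s\ge\max(2,N/\ell)\ge\sqrt{2N/\ell}$. Hence $k\log(N/s)\ge(\ell/12)\log(2N/\ell)$. ∎
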